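\documentclass[11pt,a4paper]{article}

\usepackage[english]{babel}
\usepackage[numbers,square,sort&compress]{natbib}
\usepackage[a4paper,top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]

\newcommand{\X}{\mathcal X}
\newcommand{\A}{\mathcal A}
\newcommand{\PX}{\mathcal P(\mathcal X)}
\newcommand{\RX}{\mathbb R^{\mathcal X}}

\title{A Finite-Dimensional Proof of Equilibrium Existence in Mean Field
Ticket Pricing with Overselling, Cancellations, and Bounded Prices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the theorem of Chen and Nakano that their finite-state
Mean Field Game of ticket pricing with overselling and cancellations has a
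selected Markovian equilibrium. As in their work, the horizon and terminal
penalty are finite, prices lie in $[0,P_{\max}]$ with $P_{\max}\geq1$,
cancellation rates are continuous, the competition parameter is nonnegative,
and ties are broken by an explicit rule. The original proof applies Schauder's
theorem to a set of distribution paths. Here the only unknown is the inventory
distribution at departure. Starting from a guess for it, we solve the value and
population equations together backward in time, and then run the true initial
distribution forward with the resulting rates. This defines a continuous
self-map of the probability simplex. Brouwer's theorem provides a fixed point,
and uniqueness for a linear differential equation shows that it yields an
equilibrium. No compactness in a function space is used, and the original
hypothesis that a positive mass of firms can initially sell is not needed.
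\end{abstract}

\section{Introduction}
\label{sec:introduction}

An airline that expects some bookings to be canceled may sell more tickets than
it has seats, at the risk of paying a penalty at departure. Its prices then
depend on its remaining inventory, on the time left, and on what its
competitors charge.

When there are many competitors, this problem can be posed as a Mean Field Game
(MFG). \citet{aydin} introduce such a game with a finite set of inventory
levels, and \citet{chen} add overselling, cancellations, and terminal
penalties. The main theoretical result of the latter paper
\citep[Proposition~3.1]{chen} is that an equilibrium exists on every finite
horizon when prices are capped and ties between optimal prices are broken by a
specified rule. The difficulty is that the Hamilton--Jacobi--Bellman (HJB)
equation has terminal data, while the Kolmogorov equation has initial data.
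Chen and Nakano handle it with Schauder's theorem, taking the whole path of
inventory distributions as the unknown.

We prove the same result, stated with its hypotheses as
Proposition~\ref{prop:existence}, with two simplifications. First, the unknown
is a single probability vector, the distribution at departure. The fixed-point
map acts on the simplex and preserves it by construction, so there is no
compact invariant set of paths to build. Second, we write market consistency as
an equation for the demand intercept instead of the mean quoted price. This
equation has no denominator, so the mass of firms still able to sell need not
be bounded below. The hypothesis that this mass is initially positive can
therefore be dropped.

The proof, in Appendix~\ref{app:existence}, relies on Brouwer's theorem and on
textbook facts about ordinary differential equations (ODEs) and finite Markov
chains. It uses no result from \citep{chen} or from MFG theory. Like the
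original result, it concerns a continuum of firms and does not address
uniqueness.

\section{Related Literature}
\label{sec:literature}

Existence for continuous-time finite-state MFGs is usually proved in an
infinite-dimensional space. \citet[Proposition~4]{gomes-cont} find a fixed
point in a set of Lipschitz distribution paths, which is compact by the
Arzel\`a--Ascoli theorem. The argument of \citep[Appendix~B]{chen} has the same
form. \citet{cecchin-fischer} use a set-valued map on flows of measures. For
interaction through controls, \citet{carmona-wang} apply Schauder's theorem,
and \citet{garcia} obtain relaxed equilibria from discrete-time games. In
discrete time, Brouwer's theorem applies directly to a product of simplices,
one for each date \citep[Theorem~5]{gomes-disc}.

Our argument is a form of shooting, the classical method of guessing the
missing data at one end of a boundary value problem \citep{keller}. Two earlier
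uses of terminal data in MFGs are close to it. \citet{cecchin-two} reduce an
explicitly solvable two-state game to a scalar consistency equation at the
terminal time. \citet[Theorem~5.5]{averboukh} describes the equilibrium values
of a general finite-state game through trajectories issued backward from
terminal data. He also uses a second copy of the Kolmogorov equation, which
agrees with the first when their initial values agree. His existence theorem,
however, is proved separately by a fixed-point argument with control measures.
In the present paper the two copies start from opposite ends of the horizon,
and this produces a self-map of the simplex. We are not aware of an earlier
existence proof based on this map.

The pricing model descends from the intensity-control problem of
\citet{gallego}, by way of \citep{aydin}. We take from \citep{chen} the model,
the tie-breaking rule, and the idea of solving the price consistency condition
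pointwise before turning to the differential equations. Our form of that
condition parallels the passage from price competition to quantity competition
in \citet{chan}.

\section{Mean Field Game Framework}
\label{sec:framework}

This section recalls the model of \citep{chen} in matrix notation and states
the result. The standard verification argument is included to keep the paper
self-contained.

\subsection{Inventory, demand, and cancellations}
\label{sec:model}

Inventory takes values in $\X=\{-M,\dots,K\}$, where $K$ is the capacity and
$M\geq1$ is the largest permitted number of excess bookings. Let $\PX$ be the
simplex of probability vectors on $\X$. Distributions are row vectors, values
are column vectors, and $\Delta v_k=v_k-v_{k-1}$. Prices lie in
$\A=[0,P_{\max}]$, where $P_{\max}\geq1$.

A population flow is a measurable map $(m,\bar p):[0,T]\to\PX\times\A$, giving
the inventory distribution and the mean quoted price. For a competition
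parameter $\epsilon\geq0$, it determines the sales-active mass $\eta$ and the
demand intercept $b$:
\begin{equation}
 \eta(t)=\sum_{k>-M}m_k(t),
 \qquad
 b(t)=\frac{1+\epsilon\eta(t)\bar p(t)}{1+\epsilon\eta(t)}\in\A.
 \label{eq:intercept}
\end{equation}
A firm in state $k>-M$ that quotes the price $p_k$ sells at rate
$(b(t)-p_k)^+$. Each sale earns $p_k$ and moves the firm to $k-1$. In state
$k<K$, cancellations arrive at a rate $\mu(k,t)\geq0$ that is continuous in
$t$. Each costs $R$ and moves the firm to $k+1$. For $b\in\A$ and a price
vector $p\in\A^{\X}$, the rate matrix $Q$ and the reward rate $f$ are thus
\begin{equation}
\begin{aligned}
 \bigl(Q(t,b,p)v\bigr)_k
 &=-\mathbf 1_{\{k>-M\}}(b-p_k)^+\Delta v_k
   +\mathbf 1_{\{k<K\}}\mu(k,t)\Delta v_{k+1},\\
 f_k(t,b,p)
 &=\mathbf 1_{\{k>-M\}}(b-p_k)^+p_k-\mathbf 1_{\{k<K\}}\mu(k,t)R.
\end{aligned}
\label{eq:rates}
\end{equation}

An admissible feedback is a measurable map $\alpha:[0,T]\times\X\to\A$ with
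$\alpha(t,-M)=0$. Write $Q^\alpha(t)$ and $f^\alpha(t)$ for $Q$ and $f$
evaluated at $(t,b(t),\alpha(t,\cdot))$. The inventory $X$ is the Markov chain
with rate matrix $Q^\alpha$, and $N^s$ and $N^c$ count its sales and
cancellations. With discount rate $r$ and terminal penalty $\Psi\in\RX$, the
payoff from state $k$ at time $t$ is
\begin{equation}
 J_{t,k}(\alpha)=\mathbb E_{t,k}\left[
 \int_t^Te^{-r(u-t)}\bigl(\alpha(u,X_{u-})\,dN^s_u-R\,dN^c_u\bigr)
 -e^{-r(T-t)}\Psi(X_T)\right].
 \label{eq:payoff}
\end{equation}

\subsection{HJB equation and price selection}
\label{sec:hjb}

For $b\in\A$ and $v\in\RX$, the tie-breaking rule of \citep{chen} selects the
prices
\begin{equation}
 \pi_k(b,v)=\min\Bigl\{P_{\max},\tfrac12(b+\Delta v_k)^+\Bigr\}
 \quad(k>-M),
 \qquad \pi_{-M}(b,v)=0.
 \label{eq:selection}
\end{equation}
The choice $p=\pi(b,v)$ maximizes every component of $Q(t,b,p)v+f(t,b,p)$.
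Indeed, component $-M$ does not depend on $p$, and component $k>-M$ depends on
it only through the term $g(p_k)=(b-p_k)^+(p_k-\Delta v_k)$. If
$\Delta v_k\geq b$, then $g\leq0$, and $g(\pi_k)=0$ because $\pi_k\geq b$. If
$\Delta v_k<b$, then $g$ is constant on $[b,P_{\max}]$, and on $[0,b]$ it is a
concave parabola with vertex $(b+\Delta v_k)/2<b$. Its maximum is then attained
at $\frac12(b+\Delta v_k)^+=\pi_k$.

The HJB equation can therefore be written as
\begin{equation}
 \dot V=rV-Q^{\alpha^*}V-f^{\alpha^*},
 \qquad V(T)=-\Psi,
 \qquad\text{where }\alpha^*(t,k)=\pi_k(b(t),V(t)).
 \label{eq:hjb}
\end{equation}
Suppose that $V$ is a $C^1$ solution and that $\alpha$ is admissible. In
Equation~\eqref{eq:payoff}, replace the counting processes by their
compensators, and apply Dynkin's formula to $e^{-r(u-t)}V_{X_u}(u)$. Both
operations are valid because the rates and integrands are bounded
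\citep{bremaud}. The result is
\begin{equation}
 J_{t,k}(\alpha)-V_k(t)
 =\mathbb E_{t,k}\int_t^Te^{-r(u-t)}
 \bigl(\dot V-rV+Q^\alpha V+f^\alpha\bigr)_{X_u}(u)\,du\leq0,
 \label{eq:verification}
\end{equation}
with equality for $\alpha=\alpha^*$. Hence $\alpha^*$ is optimal and $V$ is the
value function.

\subsection{Kolmogorov equation and market consistency}
\label{sec:kolmogorov}

If all firms use $\alpha^*$ and start from the distribution $m^0$, the law of
their inventory is the solution of
\begin{equation}
 \dot m=m\,Q^{\alpha^*},\qquad m(0)=m^0.
 \label{eq:kolmogorov}
\end{equation}
The equilibrium notion is that of \citep[Definition~3.2]{chen}.

\begin{definition}[Selected equilibrium]
\label{def:equilibrium}
Let $(m,\bar p)$ be a population flow with intercept $b$, let
$V:[0,T]\to\RX$, and let $\alpha^*(t,k)=\pi_k(b(t),V(t))$. We call
$(V,\alpha^*,m,\bar p)$ a selected Markovian mean field equilibrium if
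\begin{enumerate}
 \item[(i)] $V_k(t)=J_{t,k}(\alpha^*)=\sup_\alpha J_{t,k}(\alpha)$ for all $t$
 and $k$;
 \item[(ii)] $m$ solves Equation~\eqref{eq:kolmogorov}; and
 \item[(iii)] $\bar p(t)=\eta(t)^{-1}\sum_{k>-M}m_k(t)\alpha^*(t,k)$ at every
 $t$ with $\eta(t)>0$.
\end{enumerate}
\end{definition}

Under condition (iii), $\eta\bar p=\sum_{k>-M}m_k\pi_k(b,V)$ at all times,
since both sides vanish when $\eta=0$. Clearing the denominator in
Equation~\eqref{eq:intercept} then turns it into the equivalent equation
\begin{equation}
 b+\epsilon\sum_{k>-M}m_k\bigl(b-\pi_k(b,V)\bigr)=1.
 \label{eq:consistency}
\end{equation}

\subsection{Existence of equilibrium}
\label{sec:existence}

\begin{proposition}[Existence of a selected equilibrium]
\label{prop:existence}
Let $0<T<\infty$, $1\leq P_{\max}<\infty$, and $\epsilon\geq0$. On the finite
state space $\X$, let the penalty $\Psi$ be finite and let each cancellation
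rate $\mu(k,\cdot)$ be continuous on $[0,T]$. Then, for every $m^0\in\PX$, the
game with the selection~\eqref{eq:selection} has a selected Markovian mean
field equilibrium on $[0,T]$.
\end{proposition}

This is \citep[Proposition~3.1]{chen} without the hypothesis $\eta(0)>0$. The
proof is given in Appendix~\ref{app:existence}.

The idea is as follows. Once Equation~\eqref{eq:consistency} is solved for $b$,
Equations~\eqref{eq:hjb} and~\eqref{eq:kolmogorov} form a closed ODE for
$(V,m)$, and a guess $\nu$ for $m(T)$ completes its terminal data. The backward
solution need not reach $m^0$, and its masses may even become negative. The
transition rates along it are nevertheless nonnegative, so they carry $m^0$
forward to a probability vector $\Phi(\nu)$. If $\Phi(\nu)=\nu$, the backward
and forward paths solve the same linear equation and agree at time $T$, so they
coincide.

For comparison, the proof in \citep{chen} introduces a set of paths with a
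Lipschitz bound and an exponential lower bound on $\eta$, and shows that it is
compact. It then bounds the value functions uniformly over this set, checks
that the best-response map preserves the set and is continuous under uniform
convergence, and applies Schauder's theorem. Here these steps are replaced by
continuous dependence of an ODE on the vector $\nu$, Brouwer's theorem, and the
coincidence just described. Both proofs solve one scalar consistency equation
pointwise.

\section{Conclusion}
\label{sec:conclusion}

Under the hypotheses of Proposition~\ref{prop:existence}, including capped
prices and the explicit tie-breaking rule, a selected equilibrium is obtained
from a fixed point of a continuous map on the simplex of terminal inventory
distributions. The horizon and the strength of competition may be arbitrarily
large, and the initial distribution is unrestricted.

The method has limits. It needs a locally Lipschitz price selection, so that
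the backward solution is unique. It also solves the Kolmogorov equation
backward in time, which is possible on a finite state space but is ill posed
for diffusions. Finally, we do not show that the fixed point is unique or that
iterating the map converges.

\appendix
\section{Existence by Shooting from the Terminal Distribution}
\label{app:existence}

We prove Proposition~\ref{prop:existence} using two classical theorems.
\begin{itemize}
 \item \emph{Brouwer's theorem} \citep{deimling}. A continuous self-map of a
 nonempty compact convex subset of $\mathbb R^n$ has a fixed point.
 \item \emph{The ODE theorem} \citep[Chapters~II, III, and~V]{hartman}. Let
 $F:[0,T]\times\mathbb R^n\times\PX\to\mathbb R^n$ be continuous. Suppose that
 $F(t,y,\nu)$ is locally Lipschitz in $y$, uniformly in $(t,\nu)$, and that
 $|F(t,y,\nu)|\leq C(1+|y|)$. Then, for $t_0\in\{0,T\}$, the problem
 $\dot y=F(t,y,\nu)$, $y(t_0)=y_0$, has a unique solution on $[0,T]$, and this
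 solution is continuous in $(t,y_0,\nu)$.
\end{itemize}

\paragraph{The Demand Intercept.}
For $b\in\A$ and $z=(v,x)\in\RX\times\RX$, set
\[
 h(b,z)=b+\epsilon\sum_{k>-M}|x_k|\bigl(b-\pi_k(b,v)\bigr).
\]
This is the left-hand side of Equation~\eqref{eq:consistency}, with absolute
values to allow for negative masses. Each $b-\pi_k(b,v)$ is increasing in $b$,
so $|h(b,z)-h(b',z)|\geq|b-b'|$. Since $h$ is continuous and
$h(0,z)\leq0<1\leq P_{\max}\leq h(P_{\max},z)$, there is exactly one
$B(z)\in\A$ with $h(B(z),z)=1$. For $z'=(v',x')$ we have
$h(B(z'),z')=1=h(B(z),z)$, and hence
\[
 |B(z)-B(z')|
 \leq|h(B(z),z')-h(B(z),z)|
 \leq\epsilon P_{\max}\|x-x'\|_1+\epsilon\|x\|_1\|v-v'\|_\infty.
\]
Thus $B$ is locally Lipschitz. Let $\widehat Q(t,z)$ and $\widehat f(t,z)$
denote $Q$ and $f$ evaluated at $(t,B(z),\pi(B(z),v))$. By
Equation~\eqref{eq:rates}, both are bounded, continuous, and locally Lipschitz
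in $z$, uniformly in $t$. Moreover, $\widehat Q(t,z)$ is a rate matrix for
every $z$.

\paragraph{The Map on the Simplex.}
For $\nu\in\PX$, consider the terminal value problem
\begin{equation}
\begin{aligned}
 \dot V&=rV-\widehat Q(t,V,m)V-\widehat f(t,V,m), &\qquad V(T)&=-\Psi,\\
 \dot m&=m\,\widehat Q(t,V,m), & m(T)&=\nu.
\end{aligned}
\label{eq:backward}
\end{equation}
Its right-hand side is locally Lipschitz in $(V,m)$ and grows at most linearly.
By the ODE theorem, it has a unique solution $(V^\nu,m^\nu)$ on $[0,T]$, and
the rate matrix $Q^\nu(t)=\widehat Q(t,V^\nu(t),m^\nu(t))$ is continuous in
$(t,\nu)$. Let $\rho^\nu(t)\in\PX$ be the law at time $t$ of the Markov chain
with these rates and initial law $m^0$, that is, the solution of
\begin{equation}
 \dot\rho=\rho\,Q^\nu(t),\qquad\rho(0)=m^0.
 \label{eq:forward}
\end{equation}
By the ODE theorem again, $\Phi(\nu)=\rho^\nu(T)$ defines a continuous map
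$\Phi:\PX\to\PX$.

\paragraph{The Fixed Point.}
Brouwer's theorem gives $\nu$ with $\Phi(\nu)=\nu$. The paths $m^\nu$ and
$\rho^\nu$ both solve the linear equation $\dot y=y\,Q^\nu(t)$ with $y(T)=\nu$,
so they are equal. Writing $(V,m)=(V^\nu,m^\nu)$, we conclude that
\[
 m(0)=m^0
 \qquad\text{and}\qquad
 m(t)\in\PX\quad\text{for all }t\in[0,T].
\]
In particular $|m_k|=m_k$, so $b(t)=B(V(t),m(t))$ satisfies
Equation~\eqref{eq:consistency}. Put $\alpha^*(t,k)=\pi_k(b(t),V(t))$, and
define $\bar p(t)\in\A$ by condition (iii) of
Definition~\ref{def:equilibrium}, with $\bar p(t)=0$ when $\eta(t)=0$.
Equation~\eqref{eq:consistency} then says that $b$ is the
intercept~\eqref{eq:intercept} of the flow $(m,\bar p)$. The two differential
equations in~\eqref{eq:backward} are therefore those in~\eqref{eq:hjb}
and~\eqref{eq:kolmogorov}. The first gives condition (i), by
Equation~\eqref{eq:verification}, and the second gives condition (ii). Hence
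$(V,\alpha^*,m,\bar p)$ is a selected Markovian mean field equilibrium.\qed

\paragraph{Remark.}
The equilibrium constructed in \citep{chen}, where $\eta(0)>0$, also has
positive active mass and a continuous mean quoted price. The same holds here.
Sales rates are at most $P_{\max}$, so
$\dot\eta=-\dot m_{-M}\geq-P_{\max}\eta$. If $\eta(0)>0$, then
$\eta(t)\geq\eta(0)e^{-P_{\max}t}>0$, and $\bar p$ is continuous by condition
(iii).

\setlength{\bibsep}{4pt}
\end{document}
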